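# The Price of Real-Time 3D-Printing Backup

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A shared 3D printer can protect many suppliers because its capacity goes to the most valuable shortfalls. In the model of He, Gupta and Vyas, the firm sees every shortfall before it prints. We ask how much the optimal expected cost can grow when suppliers report one at a time and each printing decision is immediate and final. The firm may re-optimize its backup set, orders and capacity. We assume that capacity has linear cost and that no printing margin exceeds $\kappa$ times the unit capacity cost. **Methodology/results:** For independent suppliers, the worst-case cost ratio is $\log_\varphi(\ln\kappa/\ln\ln\ln\kappa)+O(1)$ as $\kappa\to\infty$, where $\varphi$ is the golden ratio. If suppliers are independent given an unobserved factor with a fixed number $d$ of states, this expression is multiplied by $d$. Booking limits built from the Fibonacci numbers attain these bounds. For arbitrary dependence, we determine the ratio exactly for every $\kappa>1$. It equals $5/2$ at $\kappa=100$ and is asymptotic to $\ln\kappa/\ln\ln\kappa$. **Managerial implications:** When margins are far apart, the gain from pooling can disappear without hindsight, even with independent suppliers. In the worst case and for large $\kappa$, observing a common factor before printing removes the multiplier $d$.

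**Key words:** 3D-printing, Supply chain resilience, Prophet inequalities, Booking limits

## 1. Introduction

Supply disruptions rarely arrive together. A plant that runs short of a part needs a prompt decision on whether replacements will be printed. The manager who commits printer time to it does not know which supplier will fail next.

He, Gupta and Vyas (henceforth HGV) model 3D printing (3DP) as a flexible alternative to dedicated backups. Their firm selects the products to protect, buys capacity and places primary orders. It then observes all demands and yields, and prints the shortfalls in decreasing order of margin. The resulting savings draw on two resources: a printer that can make any product, and the knowledge of which products will need it most. In this paper, we measure the second.

A small example shows what is at stake. Suppose capacity costs 1 per unit, and three suppliers report in turn. Each may be one unit short, and leaving these units unprinted costs 1, 10 and 100, respectively. The first supplier always fails, the first two fail together with probability $0.1$, and all three fail with probability $0.01$. No other pattern occurs. With hindsight, the firm buys one unit of capacity and pays $1.2$ in expectation. In real time, no policy pays less than 3, the cost of a separate unit for each supplier.

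We call the largest possible ratio of the two optimal costs the *price of real-time printing*. It depends on the dependence among suppliers and on a bound $\kappa$ on the ratio of printing margin to unit capacity cost. For linear capacity costs, our contributions are the following:

- In Section 3, we determine the price up to an additive constant, as $\kappa\to\infty$, for independent suppliers. We do the same for suppliers that are independent given a hidden factor with a fixed number $d$ of states. To leading order the price is $d\log_\varphi\ln\kappa$, where $\varphi=(1+\sqrt5)/2$. The leading term is the same if suppliers report in uniformly random order.
- In Section 4, we give an exact formula for the price under arbitrary dependence. The policy that attains it has a guarantee on every sample path. The formula shows that the example above is a worst case for $\kappa=100$.

All proofs appear in Appendix A.

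### 1.1. Additional Related Literature

Rationing capacity among classes that arrive in sequence is a classical problem. Brumelle and McGill (1993) characterize optimal nested booking limits for independent classes, and Şen and Zhang (1999) study a newsvendor with several demand classes. Ball and Queyranne (2009) compare online and hindsight revenue at a common, fixed capacity. Collecting a constant fraction of hindsight revenue does not control our objective, because the value that a backup protects can far exceed its cost. Blum et al. (2001) and Alon et al. (2009) minimize rejections, as we do, but allow accepted requests to be revoked.

The closest result we know is that of Kennedy (1987). For independent nonnegative variables, he gives a recursion for the best constants comparing the expected maximum with the expected sum of $k$ sequential choices. When suppliers are independent and every shortfall is either $0$ or the whole capacity $K$, this bounds the loss at capacity $kK$. That special case of our upper bound could therefore be approached through his recursion. We allow shortfalls of arbitrary random size, so that our benchmark is a knapsack rather than a maximum. We also treat dependence and optimize capacity on both sides.

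Other forms of resource augmentation have been studied for prophet inequalities. Ezra et al. (2018) allow extra selections but count only the best ones. Brustle et al. (2024) show that $\Theta(\log\log(1/\varepsilon))$ copies of the arrival sequence are necessary and sufficient to collect a $1-\varepsilon$ fraction of the prophet's value.

Our proofs borrow several ideas. Lemma 2 adapts the stopping-time argument of Hoffmann-Jørgensen (1974). We iterate it as in the layered induction of Azar et al. (1999) for load balancing, where Vöcking (2003) also found Fibonacci rates. Algorithm 2 simulates a greedy solution and follows its chains of displacements, a device used for the buyback problem (Babaioff et al. 2009, Ashwinkumar and Kleinberg 2009).

## 2. Model Setup

We use the primitives of HGV. Product $j\in\{1,\dots,n\}$ has demand $D_j\ge0$ with finite mean, and its supplier has yield $s_j\in[0,1]$. The unit costs of primary supply, dedicated backup, printing, stock-outs and holding are $c_j$, $c_j^{\rm DB}$, $c_j^{\rm 3DP}$, $v_j$ and $h_j$. A dedicated backup has fixed cost $C_j^{\rm DB}$ and optimal expected operating cost $U_j^{\rm DB}$.

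**Assumption 1 (Costs).** *All costs are nonnegative, $c_j<c_j^{\rm DB}<c_j^{\rm 3DP}<v_j$ for every $j$, and $K$ units of printing capacity cost $c^{\rm cap}K$ with $c^{\rm cap}>0$.*

We choose the monetary unit so that $c^{\rm cap}=1$, and call $r_j\equiv v_j-c_j^{\rm 3DP}$ the *margin* of product $j$. Events unfold as follows:

i) The firm chooses the set $\mathcal A$ of products backed up by 3DP, their orders $\mathbf q$, and a capacity $K$. The other products receive dedicated backups.

ii) For $j=1,\dots,n$, the firm observes $(D_j,s_j)$. If $j\in\mathcal A$, it commits to printing $x_j\in[0,z_j]$ units, where $z_j\equiv[D_j-q_js_j]^+$ is the shortfall. Total printing cannot exceed $K$.

iii) The firm pays holding and stock-out costs.

The expected cost is

$$B(\mathcal A,\mathbf q)+K+\mathbb E\sum_{j\in\mathcal A}r_j(z_j-x_j),\tag{1}$$

where

$$B(\mathcal A,\mathbf q)\equiv\sum_{j\notin\mathcal A}\big(C_j^{\rm DB}+U_j^{\rm DB}\big)+\sum_{j\in\mathcal A}\mathbb E\big[c_jq_js_j+h_j[q_js_j-D_j]^++c_j^{\rm 3DP}z_j\big]\ge0 .$$

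We call $\sum_j r_j(z_j-x_j)$ the *loss*. A *real-time policy* chooses $x_j$ using only the first $j$ reports. It may be randomized, and it knows the joint distribution and the reporting order. Let $\mathrm{RT}$ be the infimum of (1) over first-stage decisions and real-time policies.

HGV's firm chooses $\mathbf x$ after all reports, so its loss is

$$\ell(\mathbf z,K)\equiv\min\Big\{\sum_jr_j(z_j-x_j):\ 0\le\mathbf x\le\mathbf z,\ \sum_jx_j\le K\Big\}.$$

Its optimal cost is $\mathrm{HS}\equiv\inf_{\mathcal A,\mathbf q,K}\{B(\mathcal A,\mathbf q)+K+\mathbb E\,\ell(\mathbf z,K)\}$.

### 2.1. The Price of Real-Time Printing

An instance has *$d$ hidden states* if the pairs $(D_j,s_j)$ are mutually independent conditional on an unobserved variable $\Theta$ with at most $d$ values. The case $d=1$ is independence across suppliers. The global-failure model in Section 7.5 of HGV has $d=2$.

Let $\rho_d(\kappa)$ be the supremum of $\mathrm{RT}/\mathrm{HS}$ over instances of any size with $d$ hidden states, $\mathrm{HS}>0$ and all margins at most $\kappa$. Define $\rho_\infty(\kappa)$ in the same way with no restriction on dependence. Both can be studied through the shortfalls alone.

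**Lemma 1 (Reduction to Shortfalls).**

*(i) Fix an instance and $\rho\ge1$. Suppose that for every $\mathcal A$, $\mathbf q$ and $K>0$, some real-time policy with some capacity $M$ satisfies $M+\mathbb E[\text{loss}]\le\rho\,(K+\mathbb E\,\ell(\mathbf z,K))$. Then $\mathrm{RT}\le\rho\,\mathrm{HS}$.*

*(ii) Fix positive margins and a random vector $\mathbf z\in\{0,1\}^n$. Let $V$ be the infimum of $M+\mathbb E[\text{loss}]$ over capacities $M$ and real-time policies for $\mathbf z$. For every $\varepsilon>0$, there is an instance with these margins, $D_j=1$ and $s_j=1-z_j$ such that*

$$\frac{\mathrm{RT}}{\mathrm{HS}}\ge\frac{V}{1+\mathbb E\,\ell(\mathbf z,1)+3n\varepsilon}.$$

### 2.2. Additional Model Discussion

We change only the information available when a printing commitment is made. Capacity remains a budget for the whole period and does not expire between reports. Products that use different amounts of material are covered by measuring shortfalls in grams. In that case $r_j$ is the quantity that HGV call the 3DP profit-to-cost ratio.

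## 3. Independent Suppliers and Hidden Common Factors

Our first main result determines the price up to an additive constant.

**Theorem 1 (Price with $d$ Hidden States).** *Under Assumption 1, for every fixed $d\ge1$ and as $\kappa\to\infty$,*

$$\rho_d(\kappa)=d\,\log_\varphi\frac{\ln\kappa}{\ln\ln\ln\kappa}+O_d(1).$$

Thus no constant bounds the price, even for independent suppliers, but the price grows very slowly. We next describe the policy and the instances behind the theorem. Throughout, $F_{-1}=1$, $F_0=0$ and $F_{k+1}=F_k+F_{k-1}$.

### 3.1. Fibonacci Booking Limits

Our policy starts from a hindsight plan with capacity $K$. For each hidden state it builds a ladder of margin thresholds. Each threshold that a product's margin exceeds raises its booking limit by slightly more than $K$.

**Algorithm 1 (Fibonacci Booking Limits).**

*Require:* $K>0$, a parameter $G\ge2$, and $L_i=\mathbb E[\ell(\mathbf z,K)\mid\Theta=i]$ for each state $i$.

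1. Set $\Lambda_i=L_i/K+1/(3G^3)$, and $t_{i,k}=\Lambda_iG^{F_k+k+3}$ for $k\ge0$.
2. Set $b(r)=\sum_i\sum_{k\ge0}(1+2^{-k-1})\,\mathbb I\{r>t_{i,k}\}$ for $r>0$.
3. When product $j$ reports, and $S$ units are already committed, print $x_j=\min\{z_j,\ K,\ [K\,b(r_j)-S]^+\}$.

The policy uses one statistic per state. It does not observe $\Theta$ and does not need to know the reporting order.

**Theorem 2 (Capacity and Loss of Algorithm 1).** *Suppose there are $d$ hidden states, all margins are at most $\kappa$, and $2\le G\le3\kappa$. Then Algorithm 1 never prints more than*

$$d\,\big(4+\log_\varphi\log_G(3\kappa)\big)\,K$$

*units, and its expected loss is at most $3G^3\,\mathbb E\,\ell(\mathbf z,K)+K$.*

The Fibonacci recursion has a simple source. To exhaust a layer of capacity, cumulative printing must first come within $K$ of the bottom of that layer. The products admitted to the layer must then produce about $K$ units of further shortfall. Under independence, the probabilities of these two events multiply. The first is controlled two layers below the top of the exhausted layer, and the second by the threshold one layer below it.

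### 3.2. Matching Instances

Fix an integer $N\ge1$ and a number $G\ge2$. Let

$$p_j=G^{-F_j},\qquad g_j=\frac1{p_1\cdots p_j}=G^{F_{j+2}-1}\quad(1\le j\le N),\qquad T=G\,g_N .$$

There are $d$ blocks of $N$ products, which report in lexicographic order. Product $(i,j)$ has margin $T^{i-1}g_j$. Its shortfall is 1 if its supplier fails and 0 otherwise.

The factor $\Theta\in\{1,\dots,d\}$ satisfies $\mathbb P(\Theta\ge i)=T^{-(i-1)}$. Given $\Theta=i$, all suppliers in earlier blocks fail, none in later blocks fail, and the suppliers $(i,j)$ fail independently with probabilities $p_j$.

**Proposition 1 (Pooling Can Require Hindsight).** *In this construction, all margins are at most $G^{dF_{N+2}}$, and*

$$V=dN,\qquad \mathbb E\,\ell(\mathbf z,1)\le\frac{4dN}{G}.$$

For large $G$, one unit of capacity protects the whole chain in hindsight. In real time, the firm can do no better than to buy one unit per supplier.

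### 3.3. What Reduces the Price?

The next result considers three changes to the model.

**Corollary 1 (Monitoring, Random Order and Few Margins).** *Under Assumption 1:*

*(i) Suppose $\Theta$ has any finite number of states and is announced after the first stage but before the first report. Then the price is $\log_\varphi(\ln\kappa/\ln\ln\ln\kappa)+O(1)$ as $\kappa\to\infty$.*

*(ii) Suppose the reporting order is drawn uniformly at random after the first stage, independently of everything else. With a fixed number $d$ of hidden states, the price is $(d+o(1))\log_\varphi\ln\kappa$ as $\kappa\to\infty$.*

*(iii) Suppose margins are unbounded but take at most $m$ distinct values. Then the price is exactly $m$, both for independent suppliers and under arbitrary dependence.*

By part (i), the multiplier $d$ in Theorem 1 comes from not knowing the common factor. By part (ii), the leading term is not an artifact of an unfavorable reporting order.

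## 4. Arbitrary Dependence

Without a restriction on dependence, the price can be found exactly. For $0<\beta\le1$ and integers $m\ge1$, let

$$f_m(\beta)\equiv\frac{1-\beta}{m}+\Big(\frac\beta\kappa\Big)^{1/m},\qquad f(\beta)\equiv\min_{m\ge1}f_m(\beta).$$

**Theorem 3 (Exact Price under Arbitrary Dependence).** *Under Assumption 1, for every $\kappa>1$,*

$$\rho_\infty(\kappa)=\frac1{\max_{0<\beta<1}f(\beta)} .$$

*In particular, $\rho_\infty(4)=8/5$, $\rho_\infty(100)=5/2$ and $\rho_\infty(1000)=40/13$. As $\kappa\to\infty$, $\rho_\infty(\kappa)=(1+o(1))\ln\kappa/\ln\ln\kappa$.*

The policy behind the upper bound keeps a ledger of what a planner with capacity $K$ would print if no further reports arrived. The ledger starts with placeholders of margin $\beta$. When a new shortfall displaces an entry, the policy prints a fraction of it, which grows with the ratio of the new margin to the old one. Below, $|\cdot|$ denotes length.

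**Algorithm 2 (Ledger Policy).**

*Require:* $K>0$ and $\beta\in(0,1)$. Set $\rho=1/f(\beta)$, and let $w\equiv\beta$ on $[0,K)$.

When product $j$ reports:

1. Choose $I_j\subseteq\{w<r_j\}$ of length $\min\{z_j,|\{w<r_j\}|\}$, taking the smallest values of $w$ first.
2. Print $x_j=\int_{I_j}[1-\rho\,w(\xi)/r_j]^+\,d\xi$.
3. Set $w=r_j$ on $I_j$.

The ledger $w$ remains a step function when each $I_j$ is taken to be a finite union of intervals.

**Proposition 2 (Pathwise Guarantee).** *Let $\kappa>1$. On every sequence of shortfalls with margins at most $\kappa$, Algorithm 2 prints at most $\rho(1-\beta)K$ units and has loss at most $\rho\,\ell(\mathbf z,K)+\rho\beta K$.*

Hence any plan computed for HGV's model, optimal or not, can be converted to real-time operation. With the best $\beta$, its cost grows by a factor of at most $\rho_\infty(\kappa)$. The conversion keeps the backup set and the orders, and needs no distributional information.

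## 5. Conclusion

We have measured how much the cost of a 3DP backup strategy can depend on seeing all disruptions before printing. With linear capacity costs, the worst-case factor is doubly logarithmic in $\kappa$ for independent suppliers. It is asymptotically $d$ times larger with a hidden $d$-state factor, and nearly logarithmic under arbitrary dependence.

These are worst-case statements. Theorem 1 is asymptotic, and Theorem 3 is the more useful bound at moderate $\kappa$. Our lower bounds also use suppliers whose shortfall can fill the whole hindsight capacity, so they do not show that the price is large in HGV's case study. We leave open the exact value of $\rho_1(\kappa)$, and the price under arbitrary dependence when the reporting order is random.

## References

Alon N, Azar Y, Gutner S (2009) Admission control to minimize rejections and online set cover with repetitions. *ACM Transactions on Algorithms* 6(1).

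Ashwinkumar BV, Kleinberg R (2009) Randomized online algorithms for the buyback problem. *Workshop on Internet and Network Economics*.

Azar Y, Broder AZ, Karlin AR, Upfal E (1999) Balanced allocations. *SIAM Journal on Computing* 29(1):180–200.

Babaioff M, Hartline JD, Kleinberg RD (2009) Selling ad campaigns: Online algorithms with cancellations. *ACM Conference on Electronic Commerce*.

Ball MO, Queyranne M (2009) Toward robust revenue management: Competitive analysis of online booking. *Operations Research* 57(4):950–963.

Blum A, Kalai A, Kleinberg J (2001) Admission control to minimize rejections. *Workshop on Algorithms and Data Structures*, LNCS 2125.

Brumelle SL, McGill JI (1993) Airline seat allocation with multiple nested fare classes. *Operations Research* 41(1):127–137.

Brustle J, Correa J, Dütting P, Ezra T, Feldman M, Verdugo V (2024) The competition complexity of prophet inequalities. arXiv:2402.11084.

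Ezra T, Feldman M, Nehama I (2018) Prophets and secretaries with overbooking. *ACM Conference on Economics and Computation*.

He Z, Gupta V, Vyas N. 3D-printing for supply chain resilience. Working paper, University of Southern California.

Hoffmann-Jørgensen J (1974) Sums of independent Banach space valued random variables. *Studia Mathematica* 52:159–186.

Kennedy DP (1987) Prophet-type inequalities for multi-choice optimal stopping. *Stochastic Processes and their Applications* 24(1):77–88.

Şen A, Zhang AX (1999) The newsboy problem with multiple demand classes. *IIE Transactions* 31(5):431–444.

Vöcking B (2003) How asymmetry helps load balancing. *Journal of the ACM* 50(4):568–589.

## Appendix A: Omitted Proofs

### A.1. Background Results

The first lemma is the only step of the upper bounds that uses independence. The second underlies all of our lower bounds.

**Lemma 2 (Crossing a Layer of Capacity).** *Let $y_1,\dots,y_n\in[0,1]$ be independent, and let $b_1,\dots,b_n\ge0$ be constants. Set $S_0=0$, $x_j=\min\{y_j,[b_j-S_{j-1}]^+\}$ and $S_j=S_{j-1}+x_j$. Suppose $u\ge0$, and let $J$ be an index set with $b_j\ge u+1$ for $j\in J$ and $b_j\le u$ for $j\notin J$. Put $R=\sum_{j\in J}(y_j-x_j)$. Then*

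$$\mathbb E[S_n-u-1]^++\mathbb E R\ \le\ \mathbb P(S_n\ge u-1)\;\mathbb E\Big[\sum_{j\in J}y_j-1\Big]^+ .$$

*Proof.* By the definition of $x_j$,

$$x_j>0\ \Rightarrow\ S_j\le b_j,\qquad\qquad x_j<y_j\ \Rightarrow\ S_j\ge b_j .\tag{2}$$

Let $\tau$ be the first $j\in\{0,\dots,n\}$ with $S_j\ge u-1$, and let $\tau=\infty$ if there is none. If $\tau<\infty$, then $S_\tau\le u$, because $S_0\le u$ and increments are at most 1. We claim that

$$[S_n-u-1]^++R\le\mathbb I\{\tau<\infty\}\Big[\sum_{j\in J,\ j>\tau}y_j-1\Big]^+ .\tag{3}$$

If $S_n<u+1$, then $R=0$ by (2), and the left side vanishes.

Otherwise, let $\sigma$ be the last index with $S_\sigma\le u$. Then $\tau\le\sigma$. By (2), every $j\in J$ with $j\le\sigma$ has $x_j=y_j$, and every $j>\sigma$ with $x_j>0$ belongs to $J$. Therefore

$$S_n+R=S_\sigma+\sum_{j\in J,\ j>\sigma}y_j\le u+\sum_{j\in J,\ j>\tau}y_j,$$

which proves (3).

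The event $\{\tau=i\}$ depends only on $y_1,\dots,y_i$. By independence, the expectation of the right side of (3) is

$$\sum_{i=0}^n\mathbb P(\tau=i)\,\mathbb E\Big[\sum_{j\in J,\ j>i}y_j-1\Big]^+\le\mathbb P(\tau<\infty)\,\mathbb E\Big[\sum_{j\in J}y_j-1\Big]^+ .$$

Finally, $\{\tau<\infty\}=\{S_n\ge u-1\}$. $\square$

**Lemma 3 (Loss along One Path).** *Let $\mathbf z\in\{0,1\}^n$ be random, and let $I$ be a set of $m$ products. Let $E_j$ be the event that the first $j$ coordinates of $\mathbf z$ agree with the indicator vector of $I$. Suppose $r_j\mathbb P(E_j)\ge\lambda\ge0$ for all $j\in I$. Then every real-time policy with capacity $M$ has expected loss at least $\lambda(m-M)$ on the products of $I$.*

*Proof.* We may assume $\lambda>0$ and, by conditioning on its random seed, that the policy is deterministic. For $j\in I$, it prints a fixed quantity $\bar x_j\in[0,1]$ of product $j$ on $E_j$. These events are nested and have positive probability, so $\sum_{j\in I}\bar x_j\le M$. The expected loss on $I$ is at least $\sum_{j\in I}r_j\mathbb P(E_j)(1-\bar x_j)\ge\lambda(m-M)$. $\square$

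### A.2. Proofs from Section 2

*Proof of Lemma 1.* For part (i), take any $(\mathcal A,\mathbf q,K)$. If $K=0$, printing nothing has the same cost in both models. If $K>0$, keep $\mathcal A$ and $\mathbf q$ and use the assumed policy. Since $B\ge0$ and $\rho\ge1$, its cost is at most $\rho(B+K+\mathbb E\,\ell(\mathbf z,K))$. Now take the infimum.

For part (ii), set

$$c_j=h_j=\varepsilon,\qquad c_j^{\rm DB}=2\varepsilon,\qquad c_j^{\rm 3DP}=3\varepsilon,\qquad v_j=r_j+3\varepsilon,\qquad C_j^{\rm DB}=n.$$

Backing up every product by 3DP, with $q_j=1$ and $K=1$, gives $\mathrm{HS}\le3n\varepsilon+1+\mathbb E\,\ell(\mathbf z,1)$. Also $\mathrm{HS}>0$, since every unit of demand costs at least $\varepsilon$.

It remains to show that $\mathrm{RT}\ge V$. Capacity $n$ avoids all loss, so $V\le n$. Thus any plan that uses a dedicated backup costs at least $V$.

In any other plan, the shortfalls $z_j'=[1-q_js_j]^+$ satisfy $z_j'\ge z_j$, and the reports reveal exactly the coordinates of $\mathbf z$. If the plan prints $x_j'$, then $x_j=\min\{x_j',z_j\}$ is a real-time policy for $\mathbf z$ with the same capacity. It satisfies $z_j-x_j\le z_j'-x_j'$, so this plan also costs at least $V$. $\square$

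### A.3. Proofs from Section 3

*Proof of Theorem 2.* Dividing all quantities by $K$, we may assume $K=1$.

**Capacity.** Total printing never exceeds $b(\kappa)$. Put $X=\log_G(3\kappa)\ge1$. Since $t_{i,k}\ge G^{F_k+k}/3$, the inequality $t_{i,k}<\kappa$ implies $F_k<X$. As $F_k\ge\varphi^{k-2}$ for $k\ge1$, it also implies $k<2+\log_\varphi X$. Each ladder therefore has at most $3+\log_\varphi X$ thresholds below $\kappa$. Since $\sum_{k\ge0}2^{-k-1}=1$, we obtain $b(\kappa)\le d(4+\log_\varphi X)$.

**Loss.** Fix a state $i$ and condition on $\Theta=i$. Write $\Lambda=\Lambda_i$ and $t_k=t_{i,k}$. Let $S$ be the total amount printed, and set

$$y_j=\min\{z_j,1\},\qquad J_k=\{j:r_j>t_k\},\qquad R_k=\sum_{j\in J_k}(y_j-x_j).$$

The hindsight solution prints at most $y_j$ units of product $j$, and at most one unit in total. Hence

$$\sum_jr_j(z_j-y_j)+\sum_{j\notin J_0}r_jy_j\le\ell(\mathbf z,1)+t_0,\qquad t_k\Big[\sum_{j\in J_k}y_j-1\Big]^+\le\ell(\mathbf z,1).\tag{4}$$

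Products in $J_k\setminus J_{k+1}$ have margin at most $t_{k+1}$. The first inequality in (4) thus gives

$$\text{loss}\le\ell(\mathbf z,1)+t_0+\sum_{k\ge0}t_{k+1}R_k.\tag{5}$$

Let $u_k=b(t_k)$. Every term of $b$ is non-decreasing, and the term for $(i,k)$ jumps immediately after $t_k$. So $b(r)\le u_k$ for $r\le t_k$, and $b(r)\ge u_k+1+2^{-k-1}$ for $r>t_k$. In particular,

$$u_{k+1}\ge u_k+1+2^{-k-1}.$$

Put $P_k=\mathbb P(S\ge u_k)$ and $P_{-1}=1$. For $k\ge0$, we then have

$$\mathbb P(S\ge u_k-1)\le P_{k-1},\qquad \mathbb E[S-u_k-1]^+\ge2^{-k-1}P_{k+1}.$$

Apply Lemma 2 with $b_j=b(r_j)$, $u=u_k$ and $J=J_k$. The second inequality in (4), together with $L_i\le\Lambda$, yields

$$2^{-k-1}P_{k+1}+\mathbb ER_k\le P_{k-1}\frac{\Lambda}{t_k}=P_{k-1}\,G^{-F_k-k-3}.\tag{6}$$

We claim that $P_k\le G^{-F_k-k}$ for all $k\ge-1$. For $k=-1$ and $k=0$, the bound equals 1. If it holds for $k-1$, the right side of (6) is at most $G^{-F_{k+1}-2k-2}$. Since $2^{k+1}\le G^{k+1}$, the bound then holds for $k+1$. This proves the claim.

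It follows from (6) that $\mathbb ER_k\le G^{-F_{k+1}-2k-2}$, and so $t_{k+1}\mathbb ER_k\le\Lambda G^{2-k}$. By (5) and $G\ge2$,

$$\mathbb E[\text{loss}\mid\Theta=i]\le\Lambda(1+G^3+2G^2)\le3G^3\Lambda=3G^3L_i+1 .$$

Averaging over $i$ completes the proof. $\square$

*Proof of Proposition 1.* Margins increase in the reporting order. The largest is $T^{d-1}g_N\le T^d=G^{dF_{N+2}}$.

The probability that every supplier up to and including $(i,j)$ fails is

$$\mathbb P(\Theta>i)+\frac{\mathbb P(\Theta=i)}{g_j}\ \ge\ \frac{\mathbb P(\Theta\ge i)}{g_j}=\frac1{T^{i-1}g_j}.$$

Apply Lemma 3 with $\lambda=1$ and $I$ the set of all products. It gives $M+\mathbb E[\text{loss}]\ge dN$. Capacity $M=dN$ attains this bound, so $V=dN$.

With one unit of capacity, the hindsight solution prints the last failed product. Condition on $\Theta=i$. The loss on earlier blocks is at most

$$Ng_N\sum_{i'<i}T^{i'-1}\le2Ng_NT^{i-2}=\frac{2N}{G}\,T^{i-1}.$$

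Product $(i,j)$ is lost only if it fails and a later product in its block also fails. The integers $F_2,F_3,\dots$ are strictly increasing, so $\sum_{j'>j}p_{j'}\le2G^{-F_{j+1}}$. Moreover, $g_jp_j=G^{F_{j+1}-1}$. The expected loss on block $i$ is therefore at most

$$T^{i-1}\sum_{j=1}^Ng_jp_j\sum_{j'>j}p_{j'}\le\frac{2N}{G}\,T^{i-1}.$$

Since $\mathbb P(\Theta=i)\le T^{-(i-1)}$, summing over states gives $\mathbb E\,\ell(\mathbf z,1)\le4dN/G$. $\square$

*Proof of Theorem 1.* Write $\psi=\log_\varphi(\ln\kappa/\ln\ln\ln\kappa)$, and let $\kappa$ be large.

For the upper bound, use Theorem 2 with $G=(\ln\ln\kappa)^{1/4}$. The capacity is $\mu K$, where

$$\mu=d\Big(4+\log_\varphi\frac{4\ln(3\kappa)}{\ln\ln\ln\kappa}\Big)=d\psi+O(d).$$

For large $\kappa$, we have $3G^3=3(\ln\ln\kappa)^{3/4}\le\mu+1$. Capacity plus expected loss is then at most $(\mu+1)(K+\mathbb E\,\ell(\mathbf z,K))$. Lemma 1(i) gives $\rho_d(\kappa)\le\mu+1$.

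For the lower bound, use Proposition 1 with

$$N=\lfloor\psi-\log_\varphi(4d)\rfloor-1,\qquad G=N^2.$$

We have $F_{N+2}\le\varphi^{N+1}\le\varphi^\psi/(4d)$, and $\ln N\le2\ln\ln\ln\kappa$ for large $\kappa$. The logarithm of the largest margin is thus at most $2dF_{N+2}\ln N\le\ln\kappa$. The construction has $d$ hidden states, so Lemma 1(ii) with $\varepsilon\to0$ gives

$$\rho_d(\kappa)\ge\frac{dN}{1+4d/N}\ge dN-4d^2=d\psi-O_d(1).\qquad\square$$

*Proof of Corollary 1.* The proof of Lemma 1 applies unchanged to each variant.

**Part (i).** After the announcement, run Algorithm 1 with $d=1$ for the conditional distribution. The capacity bound of Theorem 2 does not depend on the announced state, so this capacity can be bought beforehand. Averaging the loss bounds over states gives the upper bound, as in Theorem 1. Independent instances give the lower bound.

**Part (ii).** Algorithm 1 does not depend on the order, so the upper bound follows by conditioning on the order.

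For the lower bound, let $n=dN$, take $G=n^{n+2}$ in Proposition 1, and multiply every margin by $n!$. Then $\mathbb E\,\ell(\mathbf z,1)\le4/n$. The order is lexicographic with probability $1/n!$. Conditional on that event, Lemma 3 with $\lambda=n!$ gives expected loss at least $n!\,(n-M)$. Hence $V\ge n$, and the price is at least $n/(1+4/n)$.

The largest margin is at most $G^{1+dF_{N+2}}$, whose logarithm is $O_d(\varphi^NN\ln N)$. We may therefore take $N=(1-o(1))\log_\varphi\ln\kappa$.

**Part (iii).** Reserve $K$ units for each margin value, and print shortfalls from that reserve until it runs out. Each class receives at least as much as in the hindsight solution with capacity $K$. Lemma 1(i) thus bounds the price by $m$. Proposition 1 with $d=1$, $N=m$ and $G\to\infty$ gives the matching lower bound. $\square$

### A.4. Proofs from Section 4

Fix $\kappa>1$. On any interval $[\beta_0,1]$ with $\beta_0>0$, we have $f_1\le1-\beta_0(1-1/\kappa)<1$. On the same interval, $f_m\ge(\beta_0/\kappa)^{1/m}$, which tends to 1 as $m\to\infty$. So $f$ is the minimum of finitely many smooth functions there, and $0<f<1$. In particular, $\rho>1$ in Algorithm 2.

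*Proof of Proposition 2.* Note first that $0\le x_j\le|I_j|\le z_j$.

**Capacity.** Fix $\xi\in[0,K)$, and let $\beta=w_0<w_1<\dots<w_p\le\kappa$ be the successive values of $w(\xi)$. Total printing is the integral over $\xi$ of

$$\sum_{i=1}^p\big[1-\rho\,w_{i-1}/w_i\big]^+.$$

Suppose $m\ge1$ of these terms are positive. All the ratios $w_{i-1}/w_i$ are below 1, and their product is at least $\beta/\kappa$. So the product of the $m$ ratios in the positive terms is also at least $\beta/\kappa$. By the arithmetic–geometric mean inequality, the sum is at most

$$m-\rho\,m\,(\beta/\kappa)^{1/m}\le\rho(1-\beta),$$

where the last step is the inequality $\rho f_m(\beta)\ge1$. Integrating over $\xi$ gives the capacity bound.

**Loss.** Let $W_j=\int_0^Kw$ after report $j$, so that $W_0=\beta K$. With $w$ denoting the ledger before the update,

$$\begin{aligned}r_j(z_j-x_j)&=r_j(z_j-|I_j|)+\int_{I_j}\min\{r_j,\rho w\}\\&\le\rho\Big(r_j(z_j-|I_j|)+\int_{I_j}w\Big)=\rho\,(r_jz_j-W_j+W_{j-1}).\end{aligned}$$

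Summing over $j$ gives

$$\text{loss}\le\rho\Big(\sum_jr_jz_j-W_n+\beta K\Big).\tag{7}$$

We next show by induction that after report $j$, for every $t>0$,

$$|\{w>t\}|\ge\min\Big\{K,\sum_{i\le j:\ r_i>t}z_i\Big\}.\tag{8}$$

If $r_j\le t$, the right side is unchanged and $w$ does not decrease. If $r_j>t$, let $Z=\{w\le t\}$ before the update. The set $I_j$ takes the smallest values first, so $|I_j\cap Z|=\min\{z_j,|Z|\}$. Thus $|\{w>t\}|$ either grows by $z_j$ or reaches $K$. This proves (8).

If $\mathbf x^*$ is optimal in hindsight, then (8) gives

$$\sum_jr_jx_j^*=\int_0^\infty\sum_{j:\ r_j>t}x_j^*\,dt\le\int_0^\infty|\{w>t\}|\,dt=W_n .$$

Hence $\sum_jr_jz_j-W_n\le\ell(\mathbf z,K)$. Substituting into (7) completes the proof. $\square$

*Proof of Theorem 3.*

**Existence of a maximizer.** Since $f_m(\beta)\to1/m$ as $\beta\to0$ for every $m$, we have $f(\beta)\to0$. At $\beta=1$, the unique minimizing index is $m=1$, and $f_1$ is strictly decreasing. So $f$ attains its maximum at some $\beta\in(0,1)$. Fix this $\beta$.

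**Upper bound.** Adding the two bounds of Proposition 2 and applying Lemma 1(i) gives $\rho_\infty(\kappa)\le1/f(\beta)$.

**Lower bound.** Call $m$ *active* if $f_m(\beta)=f(\beta)$. The derivatives of the active functions cannot all be positive, or all negative, at an interior maximum. Since

$$m f_m'(\beta)=\frac{(\beta/\kappa)^{1/m}}{\beta}-1,$$

there are active indices $m_1,m_2$, possibly equal, and weights $\lambda_1,\lambda_2\ge0$ such that

$$\lambda_1+\lambda_2=1,\qquad\lambda_1\gamma_1+\lambda_2\gamma_2=\beta,\qquad\text{where }\gamma_a=(\beta/\kappa)^{1/m_a}.\tag{9}$$

Create two groups of products, which report in lexicographic order. Product $(a,i)$, for $a\in\{1,2\}$ and $1\le i\le m_a$, has margin $r_{a,i}=\beta\gamma_a^{-i}\le\kappa$. Its shortfall is 1 if it fails and 0 otherwise. The failed products form a nonempty initial segment of exactly one group, with

$$\mathbb P\big((a,i)\text{ fails}\big)=\lambda_a/r_{a,i}.$$

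This defines a distribution, because these probabilities are non-increasing in $i$ and $\sum_a\lambda_a/r_{a,1}=1$ by (9).

If $(a,i)$ fails, the reports so far agree with the indicator vector of group $a$. By Lemma 3, a policy with capacity $M$ has expected loss at least $\lambda_a(m_a-M)$ on group $a$. Summing over the two groups gives $V\ge\sum_a\lambda_am_a$.

In hindsight with unit capacity, $(a,i)$ is lost exactly when $(a,i+1)$ fails. Each $i<m_a$ thus contributes $\lambda_a\gamma_a$ to the expected loss. By (9),

$$1+\mathbb E\,\ell(\mathbf z,1)=1+\sum_a\lambda_a(m_a-1)\gamma_a=\sum_a\lambda_a(1-\beta+m_a\gamma_a)=f(\beta)\sum_a\lambda_am_a .$$

Lemma 1(ii) now gives $\rho_\infty(\kappa)\ge1/f(\beta)$.

**Special values.** Take $(\kappa,\beta,m)$ equal to $(4,\tfrac14,2)$, $(100,\tfrac1{10},3)$ or $(1000,\tfrac1{10},4)$. In each case $f_m'(\beta)=0$, so $\beta$ maximizes the concave function $f_m$. The maximum values are $5/8$, $2/5$ and $13/40$, respectively.

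In each case $m$ is also active. Direct evaluation gives $f_{m'}(\beta)\ge f_m(\beta)$ for $m'\le8$, and for $m'\ge9$ we have $f_{m'}(\beta)\ge(\beta/\kappa)^{1/9}>f_m(\beta)$. Since $f\le f_m$ everywhere, the three values are the maxima of $f$.

**Asymptotics.** Let $y=\ln\kappa\to\infty$. With $m=\lfloor y/\ln y\rfloor$, every $\beta$ satisfies

$$f(\beta)\le\frac1m+e^{-y/m}\le\frac1m+\frac1y=(1+o(1))\frac{\ln y}{y}.$$

Conversely, take $\beta=1/y$ and $m_0=(y+\ln y)/(\ln y-\ln\ln y)$. If $m\ge m_0$, then $(\beta/\kappa)^{1/m}\ge(\ln y)/y$. If $m<m_0$, then $(1-\beta)/m\ge(1-\beta)/m_0=(1-o(1))(\ln y)/y$. Hence $\max f=(1+o(1))(\ln y)/y$, as required. $\square$
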